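# When Calibration Can Remove the Label Noise of Adversarial Training: A Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which data distributions allow the label noise of adversarial training to be removed by calibration. The setting is binary classification with Euclidean attacks, unlimited data and unlimited model capacity. The class densities are positive and either analytic, or smooth with a posterior that has no critical point. In every dimension, adversarial training at arbitrarily small radii returns a monotone function of the true label distribution if and only if the data consist of one informative feature and independent nuisance coordinates. The feature must be a linear coordinate or the distance to an affine subspace, with a monotone likelihood ratio. Temperature scaling alone is exact for precisely two families of feature densities, $e^{-\gamma s^2}$ and $e^{-\gamma\cosh\omega s}$. The proof rests on a Liouville theorem for an overdetermined system involving the infinity Laplacian.

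## 1 Introduction

Adversarial training (Madry et al., 2018) fits a classifier to perturbed inputs that keep their original labels. Dong, Liu and Shang (2022) observed that these labels are noisy, because their distribution differs from the true label distribution at the perturbed input. Their remedy takes an adversarially trained model and rectifies its probabilities with one temperature and one interpolation ratio.

This remedy presumes that one correction can serve all inputs. Their guarantees choose the parameters separately for each example, and a common choice is supported by a synthetic experiment. In this paper we ask: **for which data distributions does a single correction actually recover the true label distribution?**

It sometimes does. For two equally likely isotropic Gaussians of the same variance, the attack moves the means toward each other, which multiplies the logit by a constant. One might expect many more examples once arbitrary monotone corrections are allowed. Indeed, to first order in the radius, the requirement places no local restriction on the shape of the decision boundary.

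We show that the higher orders are rigid. The second and fourth orders together force every gradient line of the true label distribution to be straight. The remaining distributions have the geometry of two familiar test cases in robustness theory, the Gaussian model (Schmidt et al., 2018) and concentric spheres (Gilmer et al., 2018).

Our contributions are as follows: 1) we classify the distributions whose label noise can be removed by calibration; 2) for all other distributions, we lower-bound the part of the noise that is not a function of the true label distribution; 3) we find all distributions for which temperature scaling is exact, together with the exact temperature.

## 2 Related Work

**Calibration in adversarial training.** Temperature scaling (Guo et al., 2017) enters adversarial training through self-distillation (Chen et al., 2021). Dong et al. (2022, Theorems 5.1 and 5.2) give per-example guarantees for scaling and interpolation. They do not address when the mismatch can be eliminated.

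**Optimal robust classifiers.** The closest result is due to Bhagoji et al. (2021), who compute the minimizer of the adversarial cross-entropy for two Gaussians with a common covariance. The Gaussian example above is theirs. We prove the converse over a nonparametric class, and find one further family.

Frank and Niles-Weed (2024) identify a minimizer with the label distribution under an optimal attack. García Trillos and Murray (2022) derive the stationarity condition for a smooth robust decision boundary and its mean curvature expansion. Lemmas 4.1 and 4.5 adapt that condition to probabilistic classifiers. Morris, Murray and Stinson (2026) bound the distance between robust and Bayes decision regions, whereas we ask when the level sets of the two classifiers coincide.

For contamination neighborhoods, the robust likelihood ratio is always a clipped version of the nominal one (Huber, 1965). Theorem 4.6 shows how rarely the analogous statement holds for Euclidean attacks.

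**Rigidity for the infinity Laplacian.** The study of smooth infinity harmonic functions through their gradient lines goes back to Aronsson (1968) and Evans (1993). A recent preprint (arXiv:2612.45934) proves a Liouville theorem for them by bounding the curvature of these lines. This concerns the case $F=0$ of Lemma 4.2, whose proof also estimates that curvature. We must handle an unknown right-hand side $F$, for which the second-order equation alone is not rigid.

## 3 Preliminaries

**True label distribution.** Let $(X,Y)\in\mathbb R^d\times\{0,1\}$, with $P(X\in dx,\,Y=y)=p_y(x)\,dx$. Let $\sigma$ be the logistic function, and write

$$\ell=\log\frac{p_1}{p_0},\qquad w=\tfrac12\log(p_0p_1),\qquad \eta=\sigma(\ell)=P(Y=1\mid x).$$

On the open set $U=\{\nabla\ell\ne0\}$, let $n=\nabla\ell/|\nabla\ell|$.

**Assumption 3.1.** The densities are positive and $C^\infty$, and $\eta$ is not constant. Either both densities are real analytic, or $U=\mathbb R^d$.

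We make this assumption throughout. The analytic case covers finite Gaussian mixtures and any data smoothed by Gaussian noise.

**Adversarial training.** Let $B_\varepsilon(x)$ be the closed Euclidean ball. Adversarial training minimizes

$$R_\varepsilon(f)=\int p_1(x)\sup_{B_\varepsilon(x)}(-\log f)\,dx+\int p_0(x)\sup_{B_\varepsilon(x)}\bigl(-\log(1-f)\bigr)\,dx$$

over Borel functions $f:\mathbb R^d\to[0,1]$.

**Definition 3.1 (Calibratable).** The distribution is *calibratable at radius $\varepsilon$* if $\phi\circ\eta$ minimizes $R_\varepsilon$ for some nondecreasing $\phi:[0,1]\to[0,1]$.

This property is necessary for exact rectification. Suppose $f$ is a minimizer and $\Phi(f)=\eta$ almost everywhere, for an increasing homeomorphism $\Phi$ of $[0,1]$. The continuous function $\Phi^{-1}\circ\eta$ has no larger supremum of the loss on any ball, so it is also a minimizer.

Temperature scaling, $f_T=\sigma(\operatorname{logit}(f)/T)$, is such a map $\Phi$. So is $\lambda f_T+(1-\lambda)f$. This is the rectified probability of Dong et al. when the assigned label distribution equals $f$, as it does under an optimal attack.

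**Definition 3.2 (Single-feature).** The distribution is *single-feature* if, after a rigid motion,

$$p_y(x)=\rho_y(s)\,\pi(z),\qquad y=0,1,$$

where $\pi$ is a probability density, $\rho_1/\rho_0$ is strictly monotone, and one of the following holds.

- *Planar:* $s=x_1$ and $z=(x_2,\dots,x_d)$.
- *Spherical:* $s=|(x_1,\dots,x_k)|$ and $z=(x_{k+1},\dots,x_d)$, for some $1\le k\le d$.

If $z$ is empty, the factor $\pi$ is omitted.

## 4 Label noise is calibratable only for single-feature data

We first generate the perturbation from the true classifier, where the assigned label distribution is explicit. We then pass to the adversarially trained classifier. Proofs are in Appendix A.

### 4.1 Perturbations generated by the true classifier

Let $X'$ be a measurably chosen minimizer of $\eta$ on $B_\varepsilon(X)$ if $Y=1$, and a maximizer if $Y=0$. It inherits the label $Y$.

**The assigned label distribution.** Since the attack depends on the label, $P(Y=1\mid X'=x)$ compares mass arriving from two different clean inputs.

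**Lemma 4.1.** *On any compact subset of $U$, for all small $\varepsilon$, the joint densities of $(X',Y)$ are*

$$\tilde p_1(x)=p_1(x+\varepsilon n)\det(I+\varepsilon\nabla n),\qquad \tilde p_0(x)=p_0(x-\varepsilon n)\det(I-\varepsilon\nabla n).$$

*The assigned logit $\tilde\ell_\varepsilon=\log(\tilde p_1/\tilde p_0)$ equals $\ell+\sum_{j=1}^4c_j\varepsilon^j+O(\varepsilon^5)$, uniformly there, with*

$$c_1=2(n\cdot\nabla w+\operatorname{div}n),\qquad c_2=\tfrac12\nabla^2\ell[n,n],\qquad c_4=\tfrac1{24}\nabla^4\ell[n,n,n,n].$$

**The even orders force straight gradient lines.** If the assigned label distribution is a function of the true one at all small radii, each $c_j$ is a function of $\ell$. The even coefficients do not involve $w$, so they constrain $\ell$ directly. The next lemma is the main technical step. It needs neither analyticity nor a growth condition, and it allows critical points.

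**Lemma 4.2 (Liouville theorem).** *Let $\ell\in C^\infty(\mathbb R^d)$. Suppose that for some functions $F,G$,*

$$\nabla^2\ell[n,n]=F(\ell),\qquad\nabla^4\ell[n,n,n,n]=G(\ell)\qquad\text{on }U.$$

*Then $(n\cdot\nabla)n=0$ on $U$.*

The fourth-order equation cannot be dropped. The function $e^{x_1}\sin x_2$ has curved gradient lines and satisfies $\nabla^2\ell[n,n]=\ell$. The statement is also global: on a half-plane, the polar angle satisfies both equations with $F=G=0$.

Adding the first order gives the classification.

**Lemma 4.3.** *If $c_1,c_2,c_4$ are functions of $\ell$ on $U$, the distribution is single-feature.*

**Label noise depends on the instance.** We obtain a dichotomy for the quantity

$$\Delta(\varepsilon)=\inf_{\phi\ \mathrm{measurable}}\mathbb E\,\bigl|P(Y=1\mid X')-\phi(\eta(X'))\bigr|.$$

**Theorem 4.4.** *If the distribution is single-feature, then $\Delta(\varepsilon)=0$ for every $\varepsilon$. Otherwise there is $c>0$ such that $\Delta(\varepsilon)\ge c\,\varepsilon^4$ for all small $\varepsilon$.*

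Class-conditional label flipping corresponds to an affine $\phi$. It therefore cannot describe the noise in the second case.

### 4.2 Perturbations generated by an adversarially trained classifier

**Stationarity of a calibrated classifier.** A *box* is an open set with compact closure in $U$ and coordinates $(t,z)\in I_0\times Z$, where $t=\ell$ and $I_0$ is an interval. We require the coordinates to extend to a smooth chart on a neighborhood of the closure. Every point of $U$ lies in a box.

**Lemma 4.5.** *Fix a box. For all small $\varepsilon$, the following holds. If $\psi:\mathbb R\to[0,1]$ is nondecreasing and $\psi\circ\ell$ minimizes $R_\varepsilon$, then the Stieltjes measures $\alpha_1=d\log\psi$ and $\alpha_0=-d\log(1-\psi)$ satisfy*

$$\alpha_0(dt)=e^{\tilde\ell_\varepsilon(t,z)}\,\alpha_1(dt)\quad\text{on }I_0,\text{ for every }z\in Z.$$

No continuity of $\psi$ is needed. This leads to our main result.

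**Theorem 4.6.** *The following are equivalent.*

1. *The distribution is calibratable along some sequence of positive radii tending to $0$.*
2. *The distribution is calibratable at every radius.*
3. *The distribution is single-feature.*

**Example 4.1.** Two Gaussian classes with a common covariance $\Sigma$ are single-feature exactly when the difference of their means is an eigenvector of $\Sigma$. Two concentric isotropic Gaussians with different variances are single-feature. If the center of one is moved by any nonzero amount, they are no longer calibratable at any sufficiently small radius.

## 5 Remove Label Noise by Temperature Scaling

### 5.1 Two families admit an exact temperature

We say that a temperature $T>0$ is *exact at radius $\varepsilon$* if $f=\sigma(T\ell)$ minimizes $R_\varepsilon$. In that case $f_T=\eta$.

**Theorem 5.1.** *An exact temperature exists along a sequence of positive radii tending to $0$ if and only if, after a rigid motion,*

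$$p_1(x)=\rho(x_1-\mu)\,\pi(x_2,\dots,x_d),\qquad p_0(x)=\rho(x_1+\mu)\,\pi(x_2,\dots,x_d),$$

*where $\rho(s)\propto e^{-\gamma s^2}$ or $\rho(s)\propto e^{-\gamma\cosh\omega s}$, and $\mu,\gamma,\omega>0$. For every $\varepsilon<\mu$, an exact temperature is then given respectively by*

$$T=1-\frac\varepsilon\mu\qquad\text{or}\qquad T=\frac{\sinh\omega(\mu-\varepsilon)}{\sinh\omega\mu}.$$

The second density is known from the work of Barndorff-Nielsen (1978) on distributions on hyperbolae.

**Remark 5.1.** Validation on adversarial examples does not find this temperature. If $f$ is a minimizer, then $f_T$ has the same adversarial examples as $f$. Its expected negative log-likelihood on them, with inherited labels, is $R_\varepsilon(f_T)\ge R_\varepsilon(f)$. So the population version of the criterion of Dong et al., with $\lambda=1$, is minimized at $T=1$. The exact temperature is below $1$.

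### 5.2 The same families arise under $\ell_\infty$ attacks

In this subsection only, $B_\varepsilon(x)$ is the $\ell_\infty$ ball.

**Theorem 5.2.** *Let the densities be analytic, with no $\partial_i\ell$ identically zero. Suppose an exact temperature exists along a sequence of positive radii tending to $0$. Then there are $v\in\{\pm1\}^d$ and $\mu>0$ such that*

$$p_1(x+\mu v)=p_0(x-\mu v)\quad\text{for all }x.$$

*On almost every line parallel to $v$, the two densities form one of the pairs in Theorem 5.1, up to a common factor and shift.*

Here the decision boundary can be curved. Take $s(x)=\log\sum_ie^{x_i}$ and

$$p_1,p_0=\rho(s(x)\mp\mu)\,\pi(x_2-x_1,\dots,x_d-x_1).$$

Translation by $\mp\varepsilon(1,\dots,1)$ is a worst-case attack on increasing functions of $s$. It shifts $s$ by $\mp\varepsilon$ and fixes the argument of $\pi$, so the sufficiency proof of Theorem 5.1 applies unchanged.

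## 6 Conclusion and Discussions

Under Euclidean attacks, a global calibration map can undo the label noise of adversarial training only for planar and spherical data. For any other distribution satisfying Assumption 3.1, the obstruction appears at all small radii, even with unlimited data and capacity. The isotropic Gaussian model, where adversarial training changes only the confidence, is therefore an exceptional case.

## A Proofs

### A.1 Proofs in Section 4.1

**Proof of Lemma 4.1.** Work in a slightly larger compact subset of $U$, on which $n$ is Lipschitz. For small $\varepsilon$, the map $x'\mapsto x'+\varepsilon n(x')$ is injective there and has positive Jacobian. Any minimizer $x'$ of $\ell$ on a ball $B_\varepsilon(x)$ in this region satisfies the Lagrange condition $x=x'+\varepsilon n(x')$. So the attack on class 1 is the inverse of this map, and a change of variables gives $\tilde p_1$. Class 0 is symmetric. Hence

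$$\tilde\ell_\varepsilon=\frac{\ell(x+\varepsilon n)+\ell(x-\varepsilon n)}2+\bigl[w(x+\varepsilon n)-w(x-\varepsilon n)\bigr]+\log\frac{\det(I+\varepsilon\nabla n)}{\det(I-\varepsilon\nabla n)}.$$

The first term is even in $\varepsilon$ and the other two are odd. Taylor expansion gives the coefficients. ∎

**Proof of Lemma 4.2.** The set $J=\ell(U)$ is open. Parametrizing gradient lines by $\ell$ shows that $F,G$ are smooth on $J$. On $U$, set

$$P=\nabla\ell,\quad H=\nabla^2\ell,\quad q=|P|^2,\quad e=HP-F(\ell)P,\quad m=|e|^2,\quad K=m/q^2.$$

Then $e\perp P$ and $(n\cdot\nabla)n=e/q$, so $K$ is the squared curvature of the gradient lines. Suppose for contradiction that $e(x_0)\ne0$.

Let $J_0$ be the component of $J$ containing $\ell(x_0)$, and let $V'=F$ on $J_0$. The function

$$E=q/2-V(\ell)$$

satisfies $\nabla E=e$. In particular, $E$ is constant on gradient lines.

*Step I: Curved gradient lines cross every level.* By Sard's theorem, the critical values of $V$ form a null set, as does the image under $V$ of the critical values of $\ell$ in $J_0$. Since $\nabla E(x_0)\neq0$, we can choose $x_1$ near $x_0$ such that $E_1=E(x_1)<E(x_0)$ and $-E_1$ avoids both sets.

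On the gradient line through $x_1$ we have $q=2(V(\ell)+E_1)$, and the length element is $d\ell/\sqrt q$. Suppose $V+E_1$ has a zero in $J_0$, and take the first one on either side of $\ell(x_1)$. This zero is simple, so the line approaches that level with finite length. It thus converges to a critical point of $\ell$, contrary to the choice of $E_1$. Hence $V>-E_1$ on $J_0$.

On the line through $x_0$, therefore, $q\ge2(E(x_0)-E_1)>0$. If $J_0$ had a finite endpoint, the line would reach that level at a point of $U$, which is impossible. So $J_0=\mathbb R$, $V$ is bounded below, and $e$ is a smooth field on all of $\mathbb R^d$.

The same argument shows that every gradient line through a point with $e\ne0$ crosses every level. Since $\ell$ is bounded on bounded sets, these lines have infinite length in both directions:

$$\int_0^{\infty}\frac{dt}{\sqrt{V(t)+E(x_0)}}=\int_{-\infty}^0\frac{dt}{\sqrt{V(t)+E(x_0)}}=\infty.\tag{1}$$

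*Step II: Curvature along gradient lines.* Let $D=P\cdot\nabla$. Then $D\ell=q$, $DP=FP+e$ and $Dq=2Fq$. Differentiating $P\cdot\nabla E=0$ gives

$$De=-He,\qquad Dm=-2H[e,e].$$

So $e\ne0$ persists along gradient lines, and every level contains a point with $e\neq0$. Differentiating $HP=FP+e$ gives

$$\nabla^3\ell[P,\cdot,\cdot]=F'P\otimes P+FH+\nabla^2E-H^2.\tag{2}$$

Since $He\cdot P=m$, it follows that

$$\nabla^3\ell[P,P,\cdot]=F'qP-2He,\qquad\nabla^3\ell[P,P,P]=F'q^2-2m.$$

Apply $D$ to the last identity and use the fourth-order equation:

$$Gq^2+3(FF'q^2-2Fm+Dm)=F''q^3+4FF'q^2-2Dm.$$

Put $a=F''/5$ and $b=(FF'-G)/5$, which are functions of $\ell$. Where $m>0$, we obtain

$$\theta:=\frac{Dm}m=\frac65F+u,\qquad u:=\frac{aq+b}K,\qquad DK=(\theta-4F)K.\tag{3}$$

*Step III: Curvature within a level.* By (2),

$$D(Dm)=-2\nabla^3\ell[P,e,e]+4|He|^2=F\,Dm-e\cdot\nabla m+6|He|^2.$$

Projecting $He$ onto the orthogonal vectors $P$ and $e$ gives $|He|^2\ge m^2/q+\theta^2m/4$. Also $D(Dm)=m(D\theta+\theta^2)$. Therefore

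$$\frac{e\cdot\nabla m}m\ge\frac{6m}q+\frac{\theta^2}2+F\theta-D\theta.$$

From (3),

$$D\theta=\frac65F'q+\frac{q(a'q+b'+2aF)}K-u(\theta-4F).$$

Call a maximal nonconstant solution of $\dot x=e(x)$ a *trajectory*. Along it $\ell$ is constant, and so are $F,a,b$ and their derivatives. Moreover $\dot q=2m>0$, so $q$ can serve as a parameter, increasing from some $q_-\ge0$ to some $q_+\le\infty$. We have

$$q\frac{dK}{dq}=\frac{e\cdot\nabla m}{2mq}-2K.$$

Substituting the previous two displays yields

$$q\frac{dK}{dq}\ge\Psi:=K-\frac35F'-\frac{a'q+b'+2aF}{2K}+\frac1q\Bigl(\frac34u^2-\frac3{10}Fu+\frac{24}{25}F^2\Bigr).\tag{4}$$

The quadratic form in parentheses is at least $u^2/2$. We record three properties of trajectories.

**(i)** *If $q$ is bounded in one time direction, the trajectory exists for all time in that direction, and $\int m\,d\tau<\infty$ there.* The integral is finite because $\dot q=2m$. By Cauchy–Schwarz, finite time intervals then have finite length, so the trajectory cannot escape in finite time.

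**(ii)** *No trajectory satisfies $\Psi\ge K/2$ from some time on.* Otherwise $K$ increases, so the speed $q\sqrt K$ is bounded below and the forward trajectory has infinite length. In arclength $r$ we have $dq/dr=2q\sqrt K$, hence

$$\frac{d\sqrt K}{dr}=q\frac{dK}{dq}\ge\frac K2.$$

This inequality has no positive solution on a half-line.

**(iii)** *Each finite endpoint $q_*\in\{q_-,q_+\}$ satisfies $aq_*+b=0$.* Otherwise, for $q$ near $q_*$ and some constants $c,C>0$,

$$\Psi\ge K-C-\frac CK+\frac c{qK^2}.$$

If $q_*=0$, the right side is at least $1$ for all $K>0$ once $q$ is small. Then (4) gives $K\to-\infty$ as $q\downarrow0$, which is absurd.

If $q_*>0$, then $\dot K\ge2Kq\Psi\ge1$ whenever $q$ is near $q_*$ and $K$ is below some $K_0>0$. By (i), $K$ is integrable over an infinite time interval approaching $q_*$. In forward time this is impossible, since $K$ stays bounded away from zero. In backward time, $K$ falls below $K_0$ and then becomes negative, which is also impossible.

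*Step IV: The coefficients $a$ and $b$ vanish.* Take a trajectory in a level $t$ with $a(t)\ne0$. Since $aq+b$ has only one root, (iii) gives $q_+=\infty$. If $a'(t)<0$, then for large $q$,

$$\Psi\ge K-C+\frac{|a'(t)|\,q}{4K}\ge\frac K2,$$

contradicting (ii). So $a'\ge0$ wherever $a\ne0$.

If $a(t)>0$, it follows that $V'''=5a\ge5a(t)$ on $[t,\infty)$. Then $V$ grows at least cubically, contradicting (1). If $a(t)<0$, the same happens at $-\infty$. Thus $a\equiv0$, and (iii) gives $b\equiv0$.

*Step V: The quadratic case.* Now $V''$ is a constant $\xi$, and $\xi\ge0$ because $V$ is bounded below. Equations (3) and (4) become

$$D(Kq^{7/5})=0,\qquad\Psi=K-\frac35\xi+\frac{24}{25}\frac{F^2}q.$$

If $K>\frac65\xi$ at some point, then $\Psi\ge K/2$ there and along the rest of its trajectory. By (ii), therefore, $K\le\frac65\xi$ everywhere on $U$. In particular $\xi>0$.

Choose the additive constant in $V$ so that $V(t)=\frac\xi2(t-t_1)^2$. Then $F^2=2\xi V$, and $q=2E$ on the level $t_1$. Following gradient lines to that level gives

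$$Kq^{7/5}\le\tfrac65\xi\,(2E)^{7/5}\qquad\text{wherever }e\ne0.\tag{5}$$

Let $E_0=E(x_0)$. Follow the gradient line through $x_0$ to a high level $t$, and start a trajectory there. If $t$ is large, then as long as $E\le E_0+1$,

$$\frac{F^2}q=\frac{\xi V}{V+E}\ge\frac56\xi,\qquad\text{so}\qquad\Psi\ge\frac\xi5.$$

Thus $K$ increases, and $\dot E=Kq^2$ is bounded below. By (i), the trajectory reaches $E=E_0+1$. At that point $q$ has increased by $2$, so (4) gives $K\ge2\xi/(5q)$. With (5), this yields

$$q^{2/5}\le3(2E_0+2)^{7/5}.$$

But $q\ge2V(t)\to\infty$ as $t\to\infty$. This contradiction proves $e\equiv0$. ∎

**Proof of Lemma 4.3.** By Lemma 4.2, gradient lines are straight and $HP=FP$ on $U$. Hence $\nabla n=(I-nn^\top)H/|P|$ is symmetric.

*Case I: $U=\mathbb R^d$.* We have $n(x+rn(x))=n(x)$ for all $r\in\mathbb R$. Differentiating gives

$$\nabla n(x+rn)\,\bigl(I+r\nabla n(x)\bigr)=\nabla n(x).$$

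A nonzero eigenvalue $\kappa$ of $\nabla n(x)$ would contradict this at $r=-1/\kappa$. So $n$ is constant, and after a rotation $\ell=h(x_1)$ with $h'>0$. Since $c_1=2\partial_1w$ depends only on $x_1$, we get $w=w_0(x_1)+w_1(z)$. The densities $e^{w\pm\ell/2}$ are planar.

*Case II: analytic densities.* We first find the level sets, assuming $d\ge2$ since there is nothing to find for $d=1$. Let $M\subset U$ be a small connected piece of a level set. Because $\nabla q$ is parallel to $P$, $q$ is constant on $M$. Along the normal lines from $M$, the function $\ell$ therefore solves $g''=F(g)$ with the same initial data. Define $g$ on $\mathbb R$ as the restriction of $\ell$ to one of these lines. Then

$$\nabla\ell(x+rn(x))=g'(r)\,n(x),\qquad x\in M,$$

for small $r$, and by analyticity for all $r$.

Differentiate along a tangent vector $v$ with $(\nabla n)v=\kappa v$. This gives $(1+r\kappa)H(x+rn)v=g'(r)\kappa v$. So either $\kappa=0$ or $g'(-1/\kappa)=0$. Since $g'$ has countably many zeros, the ordered principal curvatures of $M$, being continuous, are constant.

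We now use the theorem of Levi-Civita and Segre (see Cecil and Ryan, 2015, Chapter 3): *a connected hypersurface in $\mathbb R^d$ with constant principal curvatures is an open part of a hyperplane or of $S^{k-1}\times\mathbb R^{d-k}$, where $S^{k-1}$ is a round sphere and $2\le k\le d$.*

Let $(s,z)$ be the corresponding variables of Definition 3.2. Near $M$, $\ell$ depends only on $s$. By the condition on $c_1$, so does $\partial_sw$. Consider $\ell$ and $\partial_1w$ in the planar case, and $\ell$ and $s\partial_sw=\sum_{i\le k}x_i\partial_iw$ in the spherical case. These functions are analytic on $\mathbb R^d$. Near $M$ they are annihilated by the infinitesimal translations and rotations preserving $s$, so this holds everywhere. Integrating from $s=0$ gives

$$\ell=h(s),\qquad w=w_0(s)+w_1(z)\qquad\text{on }\mathbb R^d.$$

It remains to obtain monotonicity. Let $W=w_0$ in the planar case and $W=w_0+(k-1)\log s$ in the spherical case. Where $h'\ne0$, both $h''$ and $c_1=2\operatorname{sgn}(h')W'$ are functions of $h$.

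Suppose $h'$ changes sign at an interior point $s_0$ of the range of $s$. On each side, $h'^2/2$ is a function of $h$ with derivative $F$, and it tends to $0$ at $s_0$. So $|h'|$ agrees at equal values of $h$, and $h$ is symmetric about $s_0$. The condition on $c_1$ makes $W$ symmetric too. Both symmetries extend by analyticity.

In the spherical case this is impossible, since $W(0^+)=-\infty$ while $W(2s_0)$ is finite. In the planar case, two sign changes would make the densities periodic in $x_1$, hence not integrable. With exactly one sign change, the distribution is spherical with $k=1$ and has a strictly monotone ratio. With no sign change, $h$ is strictly monotone. ∎

**Proof of Theorem 4.4.** For single-feature data, the attack moves points along lines or rays on which $s$ is arclength. The line containing $X$ is independent of $(s(X),Y)$. In the spherical case, the axis $s=0$ receives mass from only one class. So $P(Y=1\mid X')$ is a function of $s(X')$, and hence of $\eta(X')$.

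Otherwise, by Lemma 4.3, there is a least $j\le4$ such that $c_j$ is not a function of $\ell$. Choose two points of $U$ with equal $\ell$ and different $c_j$. Take small boxes $O,O'$ around them with the same coordinate range $I_0\times Z$, and let $\Theta:O\to O'$ match coordinates. The lower-order coefficients cancel, so for small $\varepsilon$,

$$\ell\circ\Theta=\ell,\qquad|\tilde\ell_\varepsilon\circ\Theta-\tilde\ell_\varepsilon|\ge c\,\varepsilon^j\quad\text{on }O.\tag{6}$$

Any $\phi\circ\eta$ takes equal values at $x$ and $\Theta(x)$. Since $\tilde\ell_\varepsilon$ is bounded on the boxes, $\phi\circ\eta$ differs from $\sigma(\tilde\ell_\varepsilon)$ by at least $c'\varepsilon^j$ at one of these two points. The density of $X'$ on both boxes and the absolute Jacobian of $\Theta$ are bounded below. Integration gives the claim. ∎

### A.2 Proofs in Section 4.2

**Proof of Lemma 4.5.** The minimal risk is finite and the densities are positive. Hence $0<\psi<1$ on the interior of the range of $\ell$, and the measures $\alpha_y$ are locally finite there.

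Let $\zeta$ be smooth with compact support in the box. Let $M_1^\delta(x)$ and $M_0^\delta(x)$ be the minimum and maximum of $\ell+\delta\zeta$ on $B_\varepsilon(x)$. They depend on $\delta$ only within distance $\varepsilon$ of the support of $\zeta$. Near that set, for small $\delta$, the Lagrange condition and the implicit function theorem show that they are smooth in $(x,\delta)$. At the optimizer $x'$,

$$\nabla_xM_y^\delta=\nabla(\ell+\delta\zeta)(x')\ne0,\qquad\partial_\delta M_y^\delta=\zeta(x').$$

Their level sets in this region are therefore null, and

$$N_y(t,\delta)=\int p_y\bigl(\mathbf 1\{M_y^\delta>t\}-\mathbf 1\{M_y^0>t\}\bigr)\,dx$$

is smooth, with $t$-support in a fixed compact subset of $\ell(U)$. By Lemma 4.1 and the coarea formula,

$$\partial_\delta N_y(t,0)=\int_Z(\zeta\,\tilde p_y\,\mathcal J)(t,z)\,dz,$$

where $\mathcal J$ is the Jacobian of the box coordinates. By Fubini's theorem,

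$$R_\varepsilon(\psi\circ(\ell+\delta\zeta))-R_\varepsilon(\psi\circ\ell)=\int N_0\,d\alpha_0-\int N_1\,d\alpha_1.$$

The derivative at $\delta=0$ must vanish. Take $\zeta=\zeta_1(t)\zeta_2(z)/\mathcal J$ and let $\zeta_2$ concentrate at a point $z$. This gives $\tilde p_0(t,z)\,\alpha_0(dt)=\tilde p_1(t,z)\,\alpha_1(dt)$. ∎

**Proof of Theorem 4.6.** Clearly 2 implies 1.

*1 implies 3.* Suppose the distribution is not single-feature, and take the boxes in (6). Let $f=\psi\circ\ell$ be a minimizer at a small radius $\varepsilon$, with $\psi$ nondecreasing. Lemma 4.5, applied to both boxes, gives two densities for $\alpha_0$ with respect to $\alpha_1$ on $I_0$. By (6), they differ at every point. So $\alpha_1(I_0)=0$, and $f$ is constant on $O$.

Pinsker's inequality now gives

$$R_\varepsilon(f)\ge R_0(f)\ge R_0(\eta)+2\inf_{v\in[0,1]}\int_O(\eta-v)^2(p_0+p_1)\,dx.$$

The last term is positive and independent of $\varepsilon$. On the other hand, clip $\eta$ to $[\delta,1-\delta]$, and let $\varepsilon\to0$ and then $\delta\to0$. Bounded convergence gives $\limsup_{\varepsilon\to0}\inf R_\varepsilon\le R_0(\eta)$. So the distribution is not calibratable at any sufficiently small radius.

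*3 implies 2.* Let $S$ be the range of $s$, either $\mathbb R$ or $[0,\infty)$, and let $\nu_y(A)=P(s(X)\in A,\,Y=y)$. Swapping labels if necessary, assume $\rho_1/\rho_0$ is increasing.

Restricting the attack to the line or ray through each input shows that every classifier has risk at least the optimum of the one-dimensional problem $(\nu_0,\nu_1)$. A function of $s$ has the same risk in both problems. It thus suffices to find a nondecreasing minimizer on $S$.

For $A\subset S$, let $A^\varepsilon=(A+[-\varepsilon,\varepsilon])\cap S$ and

$$C_\tau(A)=(1-\tau)\,\nu_1\bigl((S\setminus A)^\varepsilon\bigr)+\tau\,\nu_0(A^\varepsilon).$$

By the layer-cake formula, the risk of $g:S\to[0,1]$ is

$$\int_0^1C_\tau(\{g>\tau\})\,\frac{d\tau}{\tau(1-\tau)}.$$

We claim that $C_\tau$ is minimized within the chain consisting of $S$ and the sets $S\cap(b,\infty)$, for $b\in[\inf S,\infty]$. If $(1-\tau)\rho_1-\tau\rho_0$ does not change sign, a constant classifier is optimal. Otherwise let $s_\tau$ be its zero, and take any $A$.

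- If $s_\tau\notin A$, let $b=\inf(A\cap(s_\tau,\infty))$. If this set is empty, compare $A$ with $\emptyset$.
- If $s_\tau\in A$, let $b=\sup\{s\in S\setminus A:s<s_\tau\}$. If this set is empty, compare $A$ with $S$.

At distance less than $\varepsilon$ from $b$, the set $A$ pays both terms of the integrand of $C_\tau$. Almost everywhere else, the threshold classifier pays only one. That term is the smaller one, except between $s_\tau$ and $b$, where $A$ pays it too. So the threshold classifier costs no more than $A$. Its cost is continuous in $b$, so there is a largest minimizer $A_\tau$ in the chain.

Let $\tau<\tau'$. Comparing the optimality inequalities for $C_\tau/(1-\tau)$ and $C_{\tau'}/(1-\tau')$ gives $\nu_0(A_{\tau'}^\varepsilon)\le\nu_0(A_\tau^\varepsilon)$. If $A_{\tau'}\supsetneq A_\tau$, equality holds, and then $A_{\tau'}$ also minimizes $C_\tau$. This contradicts maximality, so $A_{\tau'}\subset A_\tau$.

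Define $g(s)=\sup\{\tau:s\in A_\tau\}$, with $\sup\emptyset=0$. It is nondecreasing, and its risk is $\int_0^1C_\tau(A_\tau)\,d\tau/(\tau(1-\tau))$, which is minimal. Since $\eta$ is strictly increasing in $s$, $g(s(x))$ is a nondecreasing function of $\eta(x)$. ∎

### A.3 Proofs in Section 5

**Proof of Theorem 5.1.** *Sufficiency.* With $s=x_1$, the true logits are $4\gamma\mu s$ and $2\gamma\sinh(\omega\mu)\sinh(\omega s)$, respectively. Shifting each class by $\varepsilon$ toward the other replaces $\mu$ by $\mu-\varepsilon$. The posterior of the shifted data is therefore $\sigma(T\ell)$, with $T$ as stated.

For every $f$, the risk $R_\varepsilon(f)$ is at least its cross-entropy on the shifted data, which is at least that of $\sigma(T\ell)$. The shift is a worst-case attack on $\sigma(T\ell)$, so this classifier attains the bound.

*Necessity.* For $\psi(t)=\sigma(Tt)$ we have $d\alpha_0/d\alpha_1=e^{Tt}$. By Lemma 4.5, $\tilde\ell_{\varepsilon_j}(x)=T_j\ell(x)$ for each $x\in U$ and all large $j$. Fix $x_*\in U$ with $\ell(x_*)\ne0$. The function

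$$\varepsilon\mapsto\tilde\ell_\varepsilon(x)\ell(x_*)-\tilde\ell_\varepsilon(x_*)\ell(x)$$

is smooth and vanishes along a sequence tending to $0$, so its Taylor coefficients vanish. Hence there are constants $\beta,\xi$ with

$$c_1=-2\beta\ell,\qquad2c_2=\xi\ell\qquad\text{on }U.\tag{7}$$

By Theorem 4.6, the distribution is single-feature. It cannot be spherical with $k\ge2$, because $\operatorname{div}n=\pm(k-1)/s$ would make $c_1$ unbounded near a point of the axis. So $\ell=h(x_1)$ and $w=w_0(x_1)+w_1(z)$. After a reflection, $h'>0$ on some interval. There,

$$h''=\xi h,\qquad w_0'=-\beta h.\tag{8}$$

Under either alternative in Assumption 3.1, these equations hold on all of $\mathbb R$. The feature densities are $\rho_1,\rho_0=e^{w_0\pm h/2}$.

*Case $\xi<0$.* Both $h$ and $w_0$ are periodic, contradicting integrability.

*Case $\xi=0$.* After a shift, $h=As$ with $A>0$, and $w_0=\text{const}-\beta As^2/2$. Integrability gives $\beta>0$. This is the Gaussian pair with $\mu=1/(2\beta)$.

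*Case $\xi=\omega^2>0$.* Write $h=Ae^{\omega s}-Be^{-\omega s}$. With a common constant,

$$\log\rho_1,\ \log\rho_0=\text{const}-\Bigl(\frac\beta\omega\mp\frac12\Bigr)Ae^{\omega s}-\Bigl(\frac\beta\omega\pm\frac12\Bigr)Be^{-\omega s}.$$

Integrability requires the four products $(\beta/\omega\pm\frac12)A$ and $(\beta/\omega\pm\frac12)B$ to be positive. So $|\beta|>\omega/2$, and $A,B$ have the sign of $\beta$. This sign is positive because $h'>0$ somewhere. Shift so that $A=B$, and define $\gamma,\mu>0$ by

$$\Bigl(\frac\beta\omega\pm\frac12\Bigr)A=\frac\gamma2e^{\pm\omega\mu}.$$

Then $\rho_1,\rho_0\propto e^{-\gamma\cosh\omega(s\mp\mu)}$, with $\tanh\omega\mu=\omega/(2\beta)$. ∎

**Proof of Theorem 5.2.** By analyticity, there is an open ball on which all $\partial_i\ell$ are nonzero. Let $v$ be their sign vector. On compact subsets of this ball, for small $\varepsilon$, the attacks on $\ell$ and on its small smooth perturbations are the translations by $\mp\varepsilon v$.

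Lemmas 4.1 and 4.5 thus hold there with $n$ replaced by the constant vector $v$. The derivation of (7) gives

$$\partial_v^2\ell=\xi\ell,\qquad\partial_vw=-\beta\ell,$$

and these identities extend to $\mathbb R^d$ by analyticity.

So (8) holds on every line parallel to $v$, and the densities are integrable on almost every such line. Lines through the ball give $\xi\ge0$ and $\beta>0$, as in the previous proof. Once $\beta>0$, integrability forces $h'>0$ on the other lines too, and the same case analysis applies. The shift $\mu$ depends only on $\beta$ and $\xi$, so it is the same on all these lines. Hence $p_1(x+\mu v)=p_0(x-\mu v)$ almost everywhere, and everywhere by continuity. ∎

## B Limitations

The results concern two classes, population risk and exact recovery of $\eta$ on the input space. They do not say that approximate calibration is unhelpful for networks trained on finite samples. The constant in Theorem 4.4 depends on the distribution, and we do not claim that the exponent $4$ is optimal. For $\ell_\infty$ attacks, we give a necessary condition and examples rather than a full classification.

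With three or more classes, the attack directions are no longer opposite, so the separation into even and odd orders in Lemma 4.1 fails. That case remains open.
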